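# Near-Optimal Risk-Averse Routing Policies in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A traveler who minimizes expected travel time needs only Dijkstra's algorithm. A traveler with a deadline or a general utility function needs an adaptive policy. Known approximation schemes for such policies spend, on every edge, time polynomial in the route length or in the deadline. We show that polylogarithmic time per edge is enough.

Consider any directed graph with $n$ vertices and $m$ edges, independent nonnegative integer travel times, and any monotone utility in $[0,1]$ that vanishes after a deadline $T$. Assume access to the truncated moments of order at most two of each travel time, which explicit distributions provide. We compute a randomized policy within an additive $\epsilon$ of the optimum using $(m+n\log n)\cdot\mathrm{poly}(\log T/\epsilon)$ arithmetic operations, without relaxing the deadline. The result extends to continuous distributions with a known modulus of continuity.

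The policy changes its planned route only $\mathrm{poly}(\log T/\epsilon)$ times in expectation, however large the graph is, and $\Omega(\log T)$ changes can be necessary. The polynomials have high degree, so our contribution is theoretical.

## Introduction

How much harder is it to route a risk-averse traveler than a risk-neutral one? For linear and exponential utilities, the optimal policy is a shortest path. For other utilities, such as the probability of arriving on time, the best next edge depends on the time left. The algorithm must then compute a function of time at every vertex.

Hoy and Nikolova (2015) showed that these functions can be approximated for every monotone utility by discretizing their values instead of their arguments. On acyclic graphs they obtain additive error $\epsilon$ in time $O(mn^2/\epsilon^2)$, where $n$ can be replaced by the number of edges on the longest path. The dependence on route length comes from the method itself. Every vertex contributes a rounding error, so longer routes need finer grids. With cycles, route length is not bounded at all.

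We remove this dependence. Our main result (Theorems 8 and 9) is an additive approximation scheme whose cost is that of $\mathrm{poly}(\log T/\epsilon)$ runs of Dijkstra's algorithm. It allows arbitrary directed graphs, zero travel times, and any bounded monotone utility that vanishes after the deadline $T$. For integer travel times the deadline is kept exactly. The same holds for continuous travel times when $T$ is measured in units of their modulus of continuity. Besides distribution functions, the algorithm queries truncated first and second moments.

The result also says how much adaptivity a traveler needs. A fixed path can be arbitrarily worse than a policy, and an optimal policy can have exponential size (Hoy and Nikolova 2015). We show that a near-optimal traveler can follow a planned route and revise it only polylogarithmically many times in expectation.

The proof has two steps.

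1. We replace each travel time by one that takes a fixed default value unless a *surprise* occurs, and we charge a small toll for each surprise. The traveler chooses the time scale at which the replacement is made. The optimal value barely changes, whatever the number of edges traversed.
2. We solve the new problem on a coarse grid of utility levels. The error on an edge is proportional to its probability of surprise, so the tolls pay for it. The analysis values a reserve of time by its logarithm, which lets us interpolate between levels without missing the deadline.

## Related Work

The stochastic on-time arrival problem was studied by Fan and Nie (2006) and Nie and Fan (2006). Samaranayake, Blandin, and Bayen (2012) accelerate its solution by fast convolution. Flajolet, Blandin, and Jaillet (2018) treat general risk functions on graphs with cycles and positive minimum travel times. These algorithms use uniform time grids, and their running time is at least linear in the number of grid points. Haase and Kiefer (2015) prove hardness results for exact budget probabilities in Markov decision processes.

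The closest work is that of Hoy and Nikolova (2015), whose model and utility-level discretization we adopt. They need only distribution functions, so our access assumption is stronger. Related discretizations appear in Halman et al. (2014), Štefankovič, Vempala, and Vigoda (2012), and Li and Shi (2014). Like the last two, we store the budget needed to reach each level. All of these schemes divide the allowed error among the stages.

Our problem contains the restricted shortest path problem. If edge $e$ has a fixed duration but is fatally delayed with probability $1-\exp(-c_e)$, then the best policy is a path of least total $c_e$ that meets the deadline. Following Ashvinkumar, Bernstein, and Karczmarz (2025), Ashvinkumar (2026) gave a near-linear algorithm for that problem which relaxes both the objective and the constraint by a factor $1+\epsilon$. It tracks resources by random clock ticks and runs Dijkstra's algorithm once per clock state. Our second step has the same architecture, with ticks in utility. We must also handle random durations and adaptive choices, and we cannot stretch the deadline.

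Policies with little adaptivity are known to be near-optimal for stochastic knapsack problems when the capacity is enlarged by a factor $1+\epsilon$ (Bhalgat, Goel, and Khanna 2011; Li and Yuan 2013). The enlargement fixes a single scale below which noise does not matter. Without it, the relevant scale can change during the trip.

We use several classical tools. Matching two moments goes back to Lindeberg (1922) and underlies Markov chain approximations of diffusions (Kushner and Dupuis 2001). Smoothing a value function by averaging its translates is due to Krylov (2000). Our simulation is an intertwining in the sense of Diaconis and Fill (1990). Our logarithmic potential is a relative of the sup-convolutions used for viscosity solutions (Crandall, Ishii, and Lions 1992).

## Problem statement and preliminaries

Let $G$ be a directed graph with $n$ vertices and $m$ edges, possibly parallel. The destination $d$ has no outgoing edges and is reachable from every vertex. Each traversal of an edge $e$ takes an independent random time distributed as $X_e\ge0$, which is observed afterwards.

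We measure time as *time left*. Reaching $d$ with time $t$ left gives utility $u(t)$, where $u:\mathbb R\to[0,1]$ is nondecreasing and $u(t)=0$ for $t<0$. Never arriving gives utility $0$. We consider initial budgets up to $T\ge1$.

The algorithm may evaluate $u$ and the truncated moments
$$\mathbb E\big[X_e^j\,\mathbf 1\{X_e\le x\}\big],\qquad j=0,1,2.$$
For a distribution given as a sorted list, such a query is a binary search in precomputed prefix sums. For the shifted gamma distributions in the experiments of Hoy and Nikolova, it reduces to evaluating gamma distribution functions. We charge unit cost for queries, real arithmetic, comparisons and logarithms. A policy may also draw uniform random numbers.

### Notation

Let $\mathrm{OPT}_v(t)$ be the supremum of the expected utility over all policies that start at $v$ with time $t$ left. It is the increasing limit of the optimal values $\mathrm{OPT}^j_v(t)$ for trips of at most $j$ edges. These satisfy $\mathrm{OPT}^j_d=u$ and, for $v\ne d$,
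$$\mathrm{OPT}^0_v=0,\qquad \mathrm{OPT}^{j+1}_v(t)=\max_{e=(v,w)}\mathbb E\,\mathrm{OPT}^j_w(t-X_e).\tag{1}$$

To measure adaptivity, we require a policy to hold a *plan*, which is a walk from its current vertex to $d$. It always traverses the first edge of its plan. A *route change* occurs when the next plan is not the remainder of the previous one.

Until Theorem 8, fix $\epsilon\le1/4$ and put
$$R=\lceil T\rceil+2,\qquad H_r=2^r/15,\qquad L=\min\{r:H_r\ge R\},$$
$$\delta=\frac{\epsilon}{L+1},\qquad \eta=10^{-7}\epsilon\delta^2,\qquad \gamma=2\eta^3 .$$
Thus $L=O(\log 2T)$ and $1/\gamma=O(L^6/\epsilon^9)$. We replace each $X_e$ by $\min(X_e,R)$. This does not affect the utility of any trip that starts with less than $R$ time left.

## Examples

The first example shows that rounding errors really do accumulate.

**Example 1.** *Rounding values down at every vertex can require $\Omega(n)$ utility levels.*

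Take a path of $k$ edges, each costing $0$ or $2$ with equal probability, and let $u(t)=\mathbf 1\{t\ge0\}$. With budget $3k/2$, the value tends to $1$ as $k$ grows. Suppose that values are rounded down to multiples of $1/N$ at each vertex. The function
$$f(t)=\tfrac1N\min\{N,\max\{0,\lfloor t/2\rfloor+N\}\}$$
dominates $u$, and rounding $(f(t)+f(t-2))/2$ down gives $f(t-2)$. The final estimate is therefore at most $f(-k/2)$, which is $0$ if $N\le k/4$.

The second example shows that the number of route changes must depend on $T$.

**Example 2.** *Coming within $1/20$ of the optimum can require $\Omega(\log T)$ route changes in expectation, even on an acyclic graph with integer costs.*

Let $k\ge6$, $c_i=8^i$, $T=3c_k$ and $u(t)=\mathbf 1\{t\ge0\}$. The traveler starts at $v_1$ with budget $T$. Stage $i\in\{1,\dots,k\}$ has the following edges.

| Edge | Cost |
|---|---|
| $v_i\to w_i$ | $0$ or $2c_i$, with equal probability |
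| $w_i\to v_{i+1}$, first option | $2c_i$ with probability $2/k$, otherwise $4c_i$ |
| $w_i\to v_{i+1}$, second option | $0$ with probability $1/k$, otherwise $4c_i$ |
| $v_{i+1}\to d$ | $T-3c_i$ |

Call stage $i$ *good* if the trip from $v_i$ to $v_{i+1}$ costs at most $2c_i$. Otherwise it costs at least $4c_i$. The earlier stages cost less than $c_i$ in total, so exiting at $v_{i+1}$ is on time exactly when stage $i$ is good.

Taking the first option after a free edge, and the second otherwise, makes each stage good with probability $3/(2k)$. Hence the optimum is at least $1-e^{-3/2}>0.776$.

An option planned at $v_i$ makes the stage good with probability $1/k$. After a route change at $w_i$, the probability is at most $2/k$. Let $x_i$ be the probability that the traveler has no good stage among the first $i$. Then
$$x_i\ge(1-1/k)\,x_{i-1}-(2/k)\Pr[\text{route change at }w_i].$$
Since $(1-1/k)^k\ge1/3$, a policy with $c$ expected route changes has utility at most $2/3+2c/k$. Coming within $1/20$ of the optimum therefore requires $c\ge k/40$.

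## Discretization

We first discretize the randomness. Utility is discretized in the next section.

### Replacing noise by surprises

Fix a cost $X=X_e$ and a scale $H=H_r$, and put $\ell=\eta H$. Let $i$ be the least integer with $\Pr[X\le i\ell/3]\ge1/2$. The *window*
$$I=\big((i-2)\ell/3,\ (i+1)\ell/3\big]$$
has length $\ell$ and positive probability. Let $\bar x$ and $\sigma^2\le\ell^2/4$ be the mean and variance of $X$ given $X\in I$. Put
$$\mu=\bar x-\sigma^2/\ell,\qquad \pi=\frac{\sigma^2}{\sigma^2+\ell^2}.$$
The *virtual cost* $Y$ is defined as follows.

- If $X\notin I$, then $Y=X$, and the outcome is a *surprise*.
- If $X\in I$, then with probability $\pi$ we have $Y=\bar x+\ell$, which is also a surprise. Otherwise $Y=\mu$, which is the *default* outcome.

Given $X\in I$, the cost $Y$ has mean $\bar x$ and variance $\sigma^2$. The probability of a surprise is
$$q=\Pr[X\notin I]+\pi\Pr[X\in I].$$

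Let $Z_r$ be a sum of three independent uniform variables on $[0,H_r]$, independent of all costs. Its density $K_r$ is continuous and piecewise quadratic. For measurable $f:\mathbb R\to[0,1]$, the function $\varphi(x)=\mathbb Ef(x+Z_r)$ satisfies
$$\varphi''(x)=\frac{f_1(x+2H)-2f_1(x+H)+f_1(x)}{H^2},\qquad f_1(x)=\frac1H\int_0^Hf(x+y)\,dy.$$
The function $f_1$ takes values in $[0,1]$ and is $1/H$-Lipschitz. Therefore
$$|\varphi''|\le2/H^2\quad\text{and}\quad\varphi''\text{ is }4/H^3\text{-Lipschitz}.\tag{2}$$

**Lemma 1.** *Let $X'$ be an independent copy of $X$, and let $\omega=\min\{1,(X-X')^2/\ell^2\}$. Then:*

*(a) $Y\ge0$;*

*(b) $q\le24\,\mathbb E\omega$;*

*(c) $|\mathbb Ef(Z_r-X)-\mathbb Ef(Z_r-Y)|\le\gamma q$ for every measurable $f:\mathbb R\to[0,1]$.*

*Proof.* Write $P=\Pr[X\in I]$.

(a) Let $\alpha=\max\{0,\inf I\}$. When $X\in I$ we have $0\le X-\alpha\le\ell$. Thus $\sigma^2\le\mathbb E[(X-\alpha)^2\mid X\in I]\le\ell\bar x$, and $\mu\ge0$.

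(b) Both $\Pr[X'\le i\ell/3]$ and $\Pr[X'>(i-1)\ell/3]$ are at least $1/2$. So for each value of $X$ outside $I$, we have $|X-X'|\ge\ell/3$ with probability at least $1/2$. Hence
$$\mathbb E[\omega;\,X\notin I]\ge(1-P)/18,\qquad \mathbb E[\omega;\,X,X'\in I]=2P^2\sigma^2/\ell^2.$$
Since $\pi\le\sigma^2/\ell^2\le1/4$, we get $q\le\frac54(1-P)+P^2\sigma^2/\ell^2\le24\,\mathbb E\omega$.

(c) Only the event $X\in I$ contributes to the difference. Expand $\varphi$ to second order around $-\bar x$. The polynomial terms cancel because the first two conditional moments agree. Both costs lie within $\ell$ of $\bar x$, so both conditional third absolute central moments are at most $\ell\sigma^2$. By (2), the difference is at most
$$P\cdot2\cdot\frac{4}{6H^3}\,\ell\sigma^2=\frac43\eta^3P\frac{\sigma^2}{\ell^2}\le\frac53\eta^3P\pi\le\gamma q.\qquad\square$$

### The virtual network

The *virtual network* has vertices $(v,r)$ for $0\le r\le L$. All copies $(d,r)$ are destinations. There are two kinds of edges.

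- Each edge $(v,w)$ of $G$ has a copy from $(v,r)$ to $(w,r)$, with the virtual cost at scale $H_r$.
- For $v\ne d$ and $r<L$, a *raising edge* leads from $(v,r)$ to $(v,r+1)$. It has fixed cost $3H_{r+1}$ and never surprises.

For a virtual edge $e$, write $Y_e$, $\mu_e$ and $q_e$ for its cost, default cost and surprise probability.

Let $U$ be the optimal value in this network when each surprise incurs a toll of $3\gamma$ and the traveler may quit with utility $0$. Formally, $U^j=u$ at destinations. At any other virtual vertex $v$,
$$U^0_v=0,\qquad U_v^{j+1}(t)=\max\Big\{0,\ \max_{e=(v,w)}\big(\mathbb EU_w^j(t-Y_e)-3\gamma q_e\big)\Big\}.\tag{3}$$
Then $U$ is the increasing limit of the $U^j$. All these functions are nondecreasing in $t$, take values in $[0,1]$, and vanish for $t<0$.

The next lemma shows that little value is lost. Where the value function is steep at the current scale, surprises create variance in the value, and bounded values can accumulate little variance. Where it is flat, the traveler can afford to move toward a coarser scale.

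**Lemma 2.** *For every vertex $s$ of $G$ and $t\in[0,T]$,*
$$\mathrm{OPT}_s(t)\le U_{(s,0)}(t+1/5)+2\epsilon.$$

*Proof.* Let $\bar U$ equal $U$ at times below $R$, and $1$ at all other times. It is nondecreasing in time. Because virtual costs are nonnegative, every virtual edge $e=(v,w)$ satisfies
$$\bar U_v(t)\ge\mathbb E\bar U_w(t-Y_e)-3\gamma q_e\qquad\text{for all real }t.\tag{4}$$
For each vertex $v$ of $G$ and $r<L$, we also have
$$\bar U_{(v,r+1)}(t)\le\bar U_{(v,r)}(t+6H_r).\tag{5}$$
This follows from the raising edge, or from monotonicity if $v=d$.

For real $\lambda\in[0,L+1)$ with $r=\lfloor\lambda\rfloor$, define
$$B_\lambda(v,t)=\mathbb E\,\bar U_{(v,r)}\big(t+12(\lambda-r)H_r+Z_r\big)+\delta(L+1-\lambda).$$
This lies in $[0,1+\epsilon]$. Put $\rho=\delta/2304$. For $\lambda<L+1/2$, we have
$$B_{\lambda+\rho}(v,t)\le B_\lambda(v,t+24\rho H_r)-\delta\rho.\tag{6}$$
If $\lambda+\rho<r+1$, this is monotonicity. Otherwise write $\lambda+\rho=r+1+\rho'$ with $0\le\rho'\le\rho$. By $Z_{r+1}\le6H_r$ and (5), the expectation on the left is at most $\bar U_{(v,r)}(t+24\rho'H_r+12H_r)$. Now (6) follows from $24\rho'+12\le12(\lambda-r)+24\rho$ and $Z_r\ge0$.

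Let $g(x)=x+\epsilon x(2-x)$. On $[0,2]$ it satisfies $x\le g(x)\le x+\epsilon$ and $1/2\le g'\le3/2$. For a bounded random variable $\xi$, we have $\mathbb Eg(\xi)=g(\mathbb E\xi)-\epsilon\operatorname{Var}\xi$. We prove by induction on $j$ that
$$\mathrm{OPT}^j_v(t)\le g(B_\lambda(v,t))\qquad\text{for all }v,t,\lambda.\tag{7}$$

For $v=d$, this holds because $B_\lambda(d,t)\ge u(t)$. It is trivial if $t<0$, or if $j=0$ and $v\neq d$. If $\lambda\ge L+1/2$ and $t\ge0$, then $B_\lambda(v,t)\ge1$, and it holds again.

For the inductive step, fix $\lambda<L+1/2$ and an edge $(v,w)$ of $G$. Let $H,\ell,X,Y,q,\omega$ refer to this edge at scale $r=\lfloor\lambda\rfloor$, and put $\beta=B_\lambda(w,\cdot)$. Averaging (4) and applying Lemma 1(c) gives
$$\mathbb E\beta(t-X)\le B_\lambda(v,t)+4\gamma q.\tag{8}$$
Call $x$ *flat* if $\beta'(x)<\delta/(96H)$, and *steep* otherwise. Let $F$ be the probability that $t-X$ is flat.

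At a flat point, (2) and (6) give
$$B_{\lambda+\rho}(w,x)\le\beta(x)+\delta\rho/4+576\rho^2-\delta\rho=\beta(x)-\delta\rho/2.$$
Apply the induction hypothesis with $\lambda+\rho$ at flat points and with $\lambda$ at steep points. This yields
$$\mathbb E\,\mathrm{OPT}_w^j(t-X)\le g\big(\mathbb E\beta(t-X)\big)-\epsilon\operatorname{Var}\beta(t-X)-\frac{\delta\rho}4F.\tag{9}$$

Within distance $\ell$ of a steep point $x$, (2) gives $\beta'\ge(\delta/96-2\eta)/H\ge\delta/(100H)$. Put $c=\delta\eta/100$. Since $\beta$ is monotone,
$$|\beta(x)-\beta(x')|\ge c\min\{1,|x-x'|/\ell\}\qquad\text{for every }x'.$$
Consequently
$$2\operatorname{Var}\beta(t-X)=\mathbb E\big(\beta(t-X)-\beta(t-X')\big)^2\ge c^2(\mathbb E\omega-F).$$

We have $\delta\rho/4\ge\epsilon c^2/2$. By Lemma 1(b), the two subtracted terms in (9) therefore total at least $\epsilon c^2q/48$. Together with (8), this gives
$$\mathbb E\,\mathrm{OPT}^j_w(t-X)\le g(B_\lambda(v,t))+q\Big(12\eta^3-\frac{\epsilon\delta^2\eta^2}{480000}\Big).$$
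The bracket is negative by the choice of $\eta$. Maximizing over the edge proves (7).

Finally, let $j\to\infty$ and take $\lambda=0$. Since $Z_0\le1/5$ and $t+1/5<R$, we have $B_0(s,t)\le U_{(s,0)}(t+1/5)+\epsilon$. $\square$

### Following a virtual policy in the real graph

Let $Q$ be a deterministic policy for the virtual network. It sees past virtual costs and whether they were surprises, and it arrives or quits within a bounded number of steps. Let $S$ be its number of surprises. Its *net value* is its expected utility minus $\gamma\,\mathbb ES$.

The real traveler runs $Q$ while keeping an *offset* $z$ that $Q$ does not see. She draws $z$ from $K_0$ at the start. When $Q$ takes a raising edge into layer $r$, she stays in place and draws a new $z$ from $K_r$. When $Q$ takes a copy of an edge $e$, she runs Algorithm 1. If $Q$ quits or the simulation aborts, she follows a fixed path to $d$.

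**Algorithm 1** TRAVERSE$(e,r,z)$: report a virtual outcome to $Q$.

1. Traverse $e$ and observe its cost $x$.
2. If $x\notin I$, report a surprise of cost $x$, keep $z$, and return.
3. Let $\xi=z-x$, $(y_0,\pi_0)=(\mu,1-\pi)$ and $(y_1,\pi_1)=(\bar x+\ell,\pi)$. Compute
$$f_X(\xi)=\mathbb E[K_r(\xi+X_e)\mid X_e\in I],\qquad f_Y(\xi)=\sum_{i=0}^1\pi_iK_r(\xi+y_i).$$
4. Select $i\in\{0,1\}$ with probability $\pi_iK_r(\xi+y_i)/\max\{f_X(\xi),f_Y(\xi)\}$. Abort with the remaining probability.
5. Report cost $y_i$, as a surprise if $i=1$. Set $z\leftarrow\xi+y_i$.

Since $K_r$ is piecewise quadratic, this takes $O(1)$ moment queries.

**Lemma 3.** *Suppose that $Q$ starts at $(s,0)$ with time $t$ left, and the real traveler starts at $s$ with time $t+1/5<R$ left. Her expected utility is at least the net value of $Q$. She makes at most $\mathbb ES+1$ route changes in expectation.*

*Proof.* Given $X\in I$, the variables $Z_r-X$ and $Z_r-Y$ have densities $f_X$ and $f_Y$. So if $z$ has density $K_r$, the probability of aborting is
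$$\Pr[X\in I]\int(f_X-f_Y)^+\le\gamma q,$$
by Lemma 1(c).

Consider an ideal process that continues after an abort. It redraws $\xi$ with density proportional to $(f_Y-f_X)^+$, selects $i$ with probability $\pi_iK_r(\xi+y_i)/f_Y(\xi)$, and performs step 5. Given $X\in I$, the final $\xi$ then has density
$$\min\{f_X,f_Y\}+(f_Y-f_X)^+=f_Y.$$
Hence $i$ and the new offset $z$ have joint density $\pi_iK_r(z)$. When $X\notin I$, the offset is unchanged and is also independent of the report.

By induction, in the ideal process the offset has density $K_r$ given all reports so far, and the reports have exactly the law of the virtual network. By a union bound, an abort occurs with probability at most $\gamma\,\mathbb ES$. The real and ideal processes agree until the first abort.

Without an abort, each traversal changes real time left minus virtual time left by the change in $z$. This difference therefore equals
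$$\sum_{r\text{ visited}}\big(3H_r-\text{first offset in layer }r+\text{last offset in layer }r\big)\ge0.$$
So the real utility is at least the virtual utility unless an abort occurs. This proves the first claim.

The traveler's plan is the walk she would follow if all future reports were defaults. It changes only after a surprise or an abort. $\square$

## Algorithm

In this section, $v$, $w$ and $e$ refer to the virtual network. Set
$$C=\frac{\ln(5R)}\epsilon,\qquad D=\frac1{\lceil16C/\gamma\rceil},\qquad\Delta=\frac D{\lceil10/\gamma\rceil},\qquad N=\frac1\Delta,\qquad\zeta=\frac\Delta5.$$
The *levels* are $\Pi=\{\Delta,2\Delta,\dots,1\}$. The *grid times* are the multiples of $\zeta$ in $[0,R]$. We access grid times only through binary search.

### Policy Generation

For each round $k=0,\dots,N$ and level $p$, we compute a threshold $\theta_v^k(p)\in[0,R]$. It estimates the time needed at $v$ to obtain value $p$. We start from $\theta_v^0(p)=R$. For multiples of $\Delta$ outside $\Pi$, we always set $\theta_v^k(p)=0$ if $p\le0$ and $\theta_v^k(p)=R$ if $p>1$. Define the nondecreasing step function
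$$W_v^k(x)=\max\big(\{0\}\cup\{p\in\Pi:\theta^k_v(p)\le x\}\big).$$

In round $k\ge1$, for each edge $e=(v,w)$, each $p\in\Pi$ and each $b\in\Pi\cup\{0\}$, let
$$A_e(p)=\text{the least grid time }x\text{ with }\mathbb EW_w^{k-1}(x-Y_e)\ge p+2\gamma q_e,$$
$$A'_e(b)=\text{the least grid time }x\text{ with }\mathbb E[W_w^{k-1}(x-Y_e);\,\text{surprise}]\ge q_eb.$$
Whenever a required grid time does not exist, we use $R$.

The threshold $A_e(p)$ rounds every outcome down to a level. This is too wasteful when $q_e$ is tiny. Call $e$ *light* if $q_e\le D/2$. On a light edge, we guess the average level $b$ obtained after a surprise. The default outcome must then provide the value $p'$ defined by
$$(1-q_e)p'+q_eb=p+2\gamma q_e.\tag{10}$$
Let $\hat p=p+D$ if $p'\ge p$, and $\hat p=p-D$ otherwise. Put $a=|p'-p|/D$. Since $|p'-p|=q_e|p-b+2\gamma|/(1-q_e)\le2q_e$, we have
$$p'=(1-a)p+a\hat p,\qquad a\le2q_e/D\le1.\tag{11}$$
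We interpolate thresholds with the same weights:
$$\Gamma_{e,p}(x)=\min_{b\in\Pi\cup\{0\}}\max\big\{x,\ A'_e(b),\ \mu_e+(1-a)x+a\,\theta_w^{k-1}(\hat p)\big\}.$$
Here $a$ and $\hat p$ depend on $b$. Since $\Gamma_{e,p}(x)\ge x$, we can process vertices in Dijkstra's order, as in Knuth (1977).

**Algorithm 2** THRESHOLDS: compute all tables.

For $k=1,\dots,N$, compute all $A_e$ and $A'_e$. Then do the following for each $p\in\Pi$.

1. At each destination, set the key to the least grid time $x$ with $u(x)\ge p$.
2. At each other vertex $v$, set the key to $\min_{e=(v,w)}A_e(p)$.
3. Until all vertices are extracted:
   - Extract a vertex $w$ of least key and record that key as $\theta^k_w(p)$.
   - For each light edge $e=(v,w)$ with $v$ not yet extracted, lower the key of $v$ to $\Gamma_{e,p}(\theta_w^k(p))$ if this is smaller.

Keys are extracted in nondecreasing order. Hence every edge $e=(v,w)$ satisfies
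$$\theta_v^k(p)\le A_e(p),\qquad\text{and}\qquad\theta_v^k(p)\le\Gamma_{e,p}(\theta^k_w(p))\ \text{ if }e\text{ is light}.\tag{12}$$
With each threshold below $R$ at a non-destination vertex, we store the choice that produced it. This is either a *direct* edge from step 2, or an *interpolated* edge from step 3 together with its $b$.

The virtual policy $Q$ holds a *label* $(v,k,p)$. With time $t$ left, the label has *reserve* $h=t-\theta^k_v(p)$ and *potential*
$$p+\frac1C\ln\frac hR,$$
which is taken to be $-\infty$ if $h\le0$. The policy stops at a destination. Elsewhere it quits if $p\le0$. Otherwise it takes the stored edge $e=(v,w)$, observes a cost $y$, and updates its label as follows.

- If the edge is direct or the outcome is a surprise, the new label is $\big(w,k-1,W^{k-1}_w(\theta^k_v(p)-y)\big)$.
- Otherwise the new label is whichever of $(w,k,p)$ and $(w,k-1,\hat p)$ has the larger potential at time $t-\mu_e$.

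### Error Bounds

Interpolation preserves the reserve only on average. The next lemma converts this into a statement about one of the two labels, with a loss that is quadratic in the change of level.

**Lemma 4.** *Let $J$ and $\tilde h$ be random variables on a finite space, with $|J|\le1/C$ and $\mathbb E\tilde h\ge h>0$. Then some outcome has $\tilde h>0$ and*
$$J+\frac1C\ln\tilde h\ \ge\ \mathbb EJ+\frac1C\ln h-C\,\mathbb EJ^2.$$

*Proof.* Let $M$ be the largest value of the left side over outcomes with $\tilde h>0$. Every outcome satisfies $\tilde h\le e^{C(M-J)}$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
$$h\le e^{CM}\,\mathbb Ee^{-CJ}\le\exp\big(CM-C\,\mathbb EJ+C^2\,\mathbb EJ^2\big).\qquad\square$$

We first show that the policy earns what its label promises.

**Lemma 5.** *Suppose that $Q$ starts from a label with positive reserve and time $t<R$ left. Then it stops within $Nn(L+1)$ steps, and its net value is at least the potential of the label.*

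*Proof.* Each step either lowers $k$, or keeps $k$ and $p$ and moves to a vertex extracted earlier. We use induction in this order, which also bounds the number of steps.

Write $\theta=\theta_v^k(p)$, $h=t-\theta$ and $\kappa=\frac1C\ln(h/R)\le0$. If $p\le0$, stopping earns at least $0\ge p+\kappa$. Otherwise $\theta<R$ implies $k\ge1$ and $p\in\Pi$. At a destination, $u(t)\ge u(\theta)\ge p$.

At any other vertex, let $e=(v,w)$ be the stored edge and put $q=q_e$. Under the first update rule, the new label either has level $0$ or has reserve at least $h$. In both cases, the rest of the trip has net value at least $W_w^{k-1}(\theta-y)+\kappa$.

If $e$ is direct, then $\theta=A_e(p)$. The net value is thus at least $p+2\gamma q+\kappa-\gamma q\ge p+\kappa$.

If $e$ is interpolated, then $\theta\ge A'_e(b)$. Surprises therefore contribute at least $q(b+\kappa)$ before the toll. After the default outcome, give the two candidate labels probabilities $1-a$ and $a$. Their mean reserve is
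$$t-\mu_e-(1-a)\theta^k_w(p)-a\theta_w^{k-1}(\hat p)\ge h.$$
Apply Lemma 4 with $J$ equal to the change in level. The chosen label has positive reserve and potential at least $p'+\kappa-CaD^2$. By (10) and (11), the net value is at least
$$(1-q)p'+qb+\kappa-CaD^2-\gamma q\ \ge\ p+\kappa+q(\gamma-2CD)\ \ge\ p+\kappa.\qquad\square$$

Conversely, a traveler who is short of a threshold cannot earn much more than its level.

**Lemma 6.** *Let $0\le k\le N$, let $p$ be a multiple of $\Delta$, and let $t\ge0$ and $h>0$ satisfy $t+h+k\zeta\le\theta_v^k(p)$. Then*
$$U_v(t)\le p+\frac1C\ln\frac Rh+1-k\Delta.$$

*Proof.* Write $\theta=\theta^k_v(p)$ and $\kappa=\frac1C\ln(R/h)+1-k\Delta$. The hypothesis implies $p>0$ and $h\le R$, so $\kappa\ge0$. If $k=0$ or $p>1$, the bound is at least $1$ and holds trivially.

We use induction on $k$. Fix $k\ge1$ and $p\in\Pi$. At a destination, $t<\theta-\zeta$ implies $u(t)<p$. For the other vertices, we prove the bound for $U^j$ by an inner induction on $j$, simultaneously for all $v,t,h$. The case $j=0$ is clear. By (3), it suffices to show that each edge $e=(v,w)$, with $q=q_e$, satisfies
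$$\mathbb EU^j_w(t-Y_e)\le p+\kappa+3\gamma q.\tag{13}$$

Let $x$ be the largest grid time strictly below $\theta$. Then $x\ge t+h+(k-1)\zeta$. For every $y\ge0$,
$$U_w(t-y)\le W_w^{k-1}(x-y)+2\Delta+\kappa.\tag{14}$$
Indeed, the left side is $0$ if $t<y$. Otherwise, the level $W^{k-1}_w(x-y)+\Delta$ has threshold greater than $x-y$ in round $k-1$. The outer induction hypothesis then applies at time $t-y$ with the same $h$.

Since $x<A_e(p)$ by (12), we also have
$$\mathbb EW_w^{k-1}(x-Y_e)<p+2\gamma q.\tag{15}$$

*Case 1: $e$ is not light.* Then $2\Delta\le\gamma D/5\le\gamma q$, so (14) and (15) give (13).

*Case 2: $e$ is light and $\theta_w^k(p)\ge\theta$.* By monotonicity and the inner induction hypothesis, $U_w^j(t-Y_e)\le U^j_w(t)\le p+\kappa$.

*Case 3: $e$ is light and $\theta_w^k(p)<\theta$.* Take the largest $b\in\Pi\cup\{0\}$ with
$$qb\le\mathbb E[W_w^{k-1}(x-Y_e);\,\text{surprise}].$$
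By (14), surprises contribute at most $q(b+3\Delta+\kappa)$ to the left side of (13). Both $A'_e(b)\le x$ and $\theta_w^k(p)$ are below $\theta$, so (12) forces
$$\mu_e+(1-a)\theta_w^k(p)+a\theta_w^{k-1}(\hat p)\ge\theta.\tag{16}$$
We claim that
$$U_w^j(t-\mu_e)\le p'+\kappa+a\Delta+4CaD^2.\tag{17}$$

If $t<\mu_e$, the left side is $0$, while $p'>0$ by (10), (15) and the choice of $b$. Otherwise define
$$(J,\tilde h)=\begin{cases}\big(0,\ \ \theta_w^k(p)-k\zeta-t+\mu_e\big)&\text{with probability }1-a,\\[2pt] \big(\hat p-p+\Delta,\ \ \theta^{k-1}_w(\hat p)-(k-1)\zeta-t+\mu_e\big)&\text{with probability }a.\end{cases}$$
Then $\mathbb E\tilde h\ge h$ by (16). For each outcome with $\tilde h>0$, the inner or outer induction hypothesis gives
$$U_w^j(t-\mu_e)\le p+J+\frac1C\ln\frac R{\tilde h}+1-k\Delta.$$
Moreover $|J|\le2D\le1/C$, $\mathbb EJ=p'-p+a\Delta$ and $\mathbb EJ^2\le4aD^2$. Lemma 4, applied to $-J$, now proves (17).

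Add the default and surprise contributions, and use (10) and (11):
$$\mathbb EU^j_w(t-Y_e)\le p+\kappa+2\gamma q+q\Big(\frac{2\Delta}D+8CD+3\Delta\Big).$$
The bracket is at most $\gamma/5+\gamma/2+3\gamma/10=\gamma$. This proves (13). $\square$

### Running time

**Lemma 7.** *The virtual network and all thresholds can be computed with*
$$O\big(mLN^3\log(RN)+nLN^2\log(nL)\big)$$
*operations, where $N=O(L^{13}/\epsilon^{19})$. The tables have $O(LN^2)$ entries per vertex of $G$.*

*Proof.* The virtual network has $O(nL)$ vertices and $O(mL)$ edges. Each window is found by a binary search with $O(\log(RN))$ queries. Its mean and variance take $O(1)$ more.

Each $W^{k-1}_w$ has at most $N$ steps. An expectation in the definition of $A_e$ or $A'_e$ therefore takes $O(N)$ distribution queries. These expectations are monotone in $x$, so binary search finds all $2N+1$ values for one edge and one round in $O(N^2\log(RN))$ operations.

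There are $N^2$ runs of Dijkstra's algorithm, and each evaluation of $\Gamma_{e,p}$ costs $O(N)$. With Fibonacci heaps (Fredman and Tarjan 1987), a run costs $O(mLN+nL\log(nL))$. Finally, $N=O(C/\gamma^2)$. $\square$

**Theorem 8.** *Let $G$ be any directed graph with independent nonnegative travel times whose truncated moments of order at most two can be queried. Let $u:\mathbb R\to[0,1]$ be nondecreasing and zero on negative times. Let $T\ge1$, $0<\epsilon<1$ and $\Lambda=\log_2(2T)/\epsilon$.*

*A deterministic algorithm with $O\big((m+n\log n)\Lambda^{O(1)}\big)$ operations computes tables of $O(\Lambda^{O(1)})$ entries per vertex. They define a randomized policy such that, for every vertex $s$ and every $t\in[0,T]$, the policy started at $s$ with time $t+1$ left*

1. *has expected utility at least $\mathrm{OPT}_s(t)-\epsilon$, and*
2. *makes $O(\log^6(2T)/\epsilon^9)$ route changes in expectation.*

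*Proof.* We prove error $5\epsilon$ for $\epsilon\le1/4$. The theorem follows by dividing $\epsilon$ by $5$.

Let $p=W^N_{(s,0)}(t+3/5)$. Then $\theta^N_{(s,0)}(p+\Delta)>t+3/5$. Recall that $N\zeta=1/5$ and $N\Delta=1$. Apply Lemma 2, and then Lemma 6 at time $t+1/5$ with $h=1/5$:
$$\mathrm{OPT}_s(t)\le U_{(s,0)}(t+1/5)+2\epsilon\le p+\Delta+3\epsilon\le p+4\epsilon.$$

Start $Q$ from the label $((s,0),N,p)$ with time $t+4/5$ left. Its reserve is at least $1/5$, so its net value is at least $p-\epsilon$ by Lemma 5. By Lemma 3, the real traveler with time $t+1$ earns at least $p-\epsilon\ge\mathrm{OPT}_s(t)-5\epsilon$.

The net value is also at most $1-\gamma\,\mathbb ES$. Hence $\mathbb ES\le(1+\epsilon)/\gamma$, and Lemma 3 bounds the route changes. Lemma 7 gives the time and space bounds. $\square$

The unit of time in Theorem 8 is arbitrary and enters the bounds only through $\log T$. This lets us remove the extra unit.

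**Theorem 9.** *In either of the following cases, Theorem 8 holds with the policy started with time $t$ left, so that the deadline is not relaxed.*

*(a) All travel times and the budget $t$ are integers.*

*(b) We are given $\tau\in(0,T]$ such that every travel time assigns probability at most $\epsilon/2$ to every closed interval of length $\tau$. In this case $T/\tau$ replaces $T$ in the bounds.*

*Proof.* (a) Double all costs and the horizon, and use the utility $x\mapsto u(\lfloor x/2\rfloor)$. A trip of original cost $c$ earns $u(t-c)$ from either of the budgets $2t$ and $2t+1$. Apply Theorem 8 at $2t$.

(b) The case $s=d$ is trivial. Each $\mathrm{OPT}_w$ is nondecreasing with values in $[0,1]$, so it is an average of indicators of half-lines. For every edge $e=(s,w)$, this gives
$$\mathbb E\big[\mathrm{OPT}_w(t-X_e)-\mathrm{OPT}_w(t-\tau-X_e)\big]\le\epsilon/2.$$
Hence $\mathrm{OPT}_s(t-\tau)\ge\mathrm{OPT}_s(t)-\epsilon/2$. If $t<\tau$, any fixed path is therefore good enough. Otherwise take $\tau$ as the unit of time, and apply Theorem 8 at budget $t-\tau$ with error $\epsilon/2$. $\square$

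For densities bounded by $B$, one may take $\tau=\min\{T,\epsilon/(2B)\}$. The running time is then polylogarithmic in $TB$.

## Extensions

We leave four questions open.

**Smaller exponents.** Lemma 7 gives an exponent below $60$ in Theorem 8, with large constants. We have not optimized it and do not claim that the algorithm is practical.

**The number of route changes.** For a small constant $\epsilon$, the worst-case number of necessary changes lies between $\Omega(\log T)$ and $O(\log^6T)$. We do not know its exact order.

**Relative error.** Our tolls are additive, and so is the guarantee. A multiplicative guarantee for very small on-time probabilities would need a different accounting.

**Random successors.** In routing, chance affects the clock but not the next vertex. This is what allows the traveler to hide small fluctuations in the offset. In a general Markov decision process the next state can reveal them, and our proof does not apply.

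## Conclusion

For bounded monotone utilities and independent travel times with accessible truncated moments, an additively near-optimal routing policy can be computed on any directed graph within a factor $\mathrm{poly}(\log T/\epsilon)$ of the time for a shortest path. For integer travel times, and for continuous ones with a known modulus of continuity, the deadline need not be relaxed. Discretization error can be charged to surprises rather than to edges, and a near-optimal traveler needs to react to only a few surprises.
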